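\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\ord}{ord}

\title{Bounds on the Length of Linebacking Codes with Perfect Repair Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{linebacking} code stores $t$ codewords of a scalar $(n,k)$ MDS code and adds linear piggybacks to the last one. It has \emph{perfect bandwidth} if every node can be repaired linearly, from some set of helpers, by downloading $k+t-1$ symbols. For $k\geq 3$, Hulett and Wootters showed that this requires $n\geq k+2t-1$, gave one example, and conjectured that linebacking is weaker than general piggybacking. We show that perfect bandwidth linebacking codes exist for all $k$ and $t$, but that for fixed $k\geq3$ their length must be $2^{\Omega(t^{1/(k-1)})}$. This proves the conjecture, with a superpolynomial gap. For fixed $k\geq 3$ and a Reed--Solomon base code, the least possible length is $2^{\Theta(t)}$. Other base codes can do much better: for every $\varepsilon>0$ and every sufficiently large fixed $k$, length $2^{O(t^\varepsilon)}$ is achievable over a large enough field.
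\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over many nodes, and it must rebuild those nodes as they fail. An MDS code gives the best fault tolerance for its storage cost, but the obvious way to rebuild one node downloads the entire file. Starting with~\cite{dimakis}, a large literature has sought MDS codes with smaller \emph{repair bandwidth}.

The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran~\cite{rashmi} is one of the simplest ways to obtain such codes. Each node stores one symbol from each of $t$ codewords of a base code, and functions of earlier codewords are added to later ones. Hulett and Wootters~\cite{hw} asked when this can give \emph{perfect bandwidth}, meaning that a code of dimension $k$ repairs each node from the minimum of $k+t-1$ symbols. Motivated by the design of~\cite{yang}, they singled out \emph{linebacking} codes, in which only the last codeword is modified.

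For $k\geq3$ they proved that a perfect bandwidth linebacking code has length $n\geq k+2t-1$, and they found a code with $(n,k,t)=(6,3,2)$ that meets this bound. They left open for which other parameters such codes exist, whether linebacking is weaker than piggybacking, and whether anything is lost by using all systematic nodes in every repair. We show that their linear bound is far from the truth when $t$ is large, and we also show that there is a limit to how much it can be raised.

\subsection{Our Contributions}
As in~\cite{hw}, base codes are scalar MDS codes, and both piggybacks and repair schemes are linear. Each node needs only one valid set of helpers, and we take $k\geq3$.
\begin{enumerate}
\item \textbf{Superpolynomial lower bounds.} For fixed $k$, every perfect bandwidth linebacking code has length $2^{\Omega(t^{1/(k-1)})}$, over any field. If the base code is a Reed--Solomon code, the length is $2^{\Omega(t)}$. Both bounds follow from an incidence theorem for lines and varieties.
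\item \textbf{Constructions.} For all $k$ and $t$ we give an explicit code of length $(k+1)2^{t-1}$ with a Reed--Solomon base code in characteristic $2$. For large fixed $k$ we obtain length $\exp(t^{O(\log\log k/\log k)})$, using a multivariate base code over a large field. Thus no exponential lower bound holds in general, and Reed--Solomon base codes are superpolynomially far from optimal.
\item \textbf{Separations.} General piggybacking reaches perfect bandwidth at length $2(k+t-1)$, so our lower bound proves the conjecture of~\cite{hw} that linebacking is weaker. Also, a perfect bandwidth linebacking code that always uses every systematic node has length $2^{\Omega(\sqrt t)}$, uniformly in $k$. For large $k$ and $t$, our second construction shows that this practice has a real cost.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:char} describes the structure of a perfect bandwidth repair. The lower bounds are in Section~\ref{sec:lower}, the constructions and separations are in Section~\ref{sec:upper}, and Section~\ref{sec:concl} lists open questions.

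\section{Setup and Preliminaries}\label{sec:setup}
\subsection{Notation}
Throughout, $k\geq3$, $t\geq2$ and $m=t-1$. We write $[a,b]$ for the integers from $a$ to $b$. Messages are row vectors, and $\bm f_j$ is the column of a generator matrix $F$ that belongs to node $j$. The letter $\K$ denotes an algebraically closed field, which is $\overline{\F}_q$ when we discuss a code over $\F_q$. Varieties are projective and defined over $\K$. The degree of a variety of pure dimension is the sum of the degrees of its components. We use the same symbol for a nonzero vector and the projective point it spans.

\subsection{Piggybacking, Linebacking and Exact Repair}
\begin{definition}[\cite{rashmi,hw}]
Let $F\in\F_q^{k\times n}$ generate an MDS code $\cC_0$, the \emph{base code}; that is, any $k$ columns of $F$ are independent. An $(n,k)$ \emph{piggybacking code} with $t$ substripes encodes $\bm a_0,\dots,\bm a_{m}\in\F_q^k$ as the $t$ words
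\[ \bm a_bF+\sum_{b'<b}\bm a_{b'}P^{(b',b)},\qquad b\in[0,m], \]
for fixed matrices $P^{(b',b)}\in\F_q^{k\times n}$. Node $j$ stores the $j$th symbol $c_{j,b}$ of each word. The code is a \emph{linebacking code} if $P^{(b',b)}=0$ whenever $b\neq m$.
\end{definition}
For a linebacking code, write $P^{(b)}=P^{(b,m)}$ and let $\bm p^{(b)}_j$ be its $j$th column. Then
\[ c_{j,b}=\bm a_b\bm f_j\quad(b<m),\qquad c_{j,m}=\bm a_m\bm f_j+\sum_{b<m}\bm a_b\bm p_j^{(b)}. \]

In a \emph{linear repair scheme} for node $i$, each node of a \emph{repair set} $S\not\ni i$ sends one or more $\F_q$-linear functions of its contents, and the contents of node $i$ are linear functions of the symbols sent. The \emph{bandwidth} is the number of symbols sent. If $|S|=d$, it is at least $d$, and by the cut-set bound~\cite{dimakis} it is at least $td/(d-k+1)$. Hence it is at least $k+t-1$, and equality forces $k+t-1$ helpers that send one symbol each \cite[Observation~6]{hw}.

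A code has \emph{perfect bandwidth} if every node has a linear repair scheme of bandwidth $k+t-1$. This is the ``some $d$'' regime of~\cite{hw}. If every set of $k+t-1$ helpers must work, then no piggybacking code with $k\geq3$ has perfect bandwidth \cite[Theorem~10]{hw}.

\subsection{Multiplicities}
The \emph{Hasse derivatives} of a polynomial $Q$ are defined by $Q(x+y)=\sum_\gamma(\partial^\gamma Q)(x)y^\gamma$. The \emph{multiplicity} $\mult_xQ$ is the least $|\gamma|$ with $(\partial^\gamma Q)(x)\neq0$. We have $\mult_x\partial^\gamma Q\geq\mult_xQ-|\gamma|$, and $\mult_x(Q\circ L)\geq\mult_{L(x)}Q$ for any affine map $L$; see~\cite{dkss}.

For an irreducible variety $Y$, let $\mult_zY$ be its multiplicity at the point $z$. This is $0$ for $z\notin Y$, and it lies in $[1,\deg Y]$ for $z\in Y$. We need the following form of B\'ezout's theorem. The equality is \cite[Theorem~I.7.7]{hartshorne}, and the inequality is \cite[Theorems~14.7 and~14.9]{matsumura} applied to the local ring of $Y$ at $z$.

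\begin{fact}\label{fact:bezout}
Let $Y$ be an irreducible variety of positive dimension, and let $R$ be a form of positive degree that does not vanish identically on $Y$. The components $C$ of $Y\cap\{R=0\}$ have dimension $\dim Y-1$. There are positive integers $n_C$, depending only on $R$ modulo the ideal of $Y$, such that
\[ \sum_Cn_C\deg C=\deg R\cdot\deg Y,\qquad \sum_Cn_C\mult_zC\geq\mult_zR\cdot\mult_zY\quad\text{for every }z. \]
\end{fact}

\section{Related Work and Our Results}\label{sec:related}
Most work on piggybacking aims to lower the bandwidth of high-rate codes; examples include \cite{rashmi,yang,shangguan,jiang,shi}. A separate line of work shows that Reed--Solomon codes can meet or approach the cut-set bound when the nodes are split into groups and helpers are drawn from other groups \cite{con,zhao}. Those codes are not linebacking codes.

\paragraph{Known lower bounds.}
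To our knowledge, the best previous bounds on the length of perfect bandwidth linebacking codes are those of \cite[Theorems~18 and~22]{hw}. The first is $n\geq k+2t-1$. The second is $(n-k)(n-k-1)\geq kt(t-1)$, for codes that use all surviving systematic nodes in every repair. Recent bounds for linear repair such as \cite{liu,zhang} hold for all MDS array codes, so they cannot distinguish linebacking from piggybacking.

\paragraph{Techniques.}
Our lower bounds use the method of multiplicities~\cite{dkss}, and they are related to the joints theorem \cite{guthkatz,kss,quilodran}. A \emph{joint} is a point where lines meet in independent directions that span the space. The sharp constant of Yu and Zhao~\cite{yuzhao} implies that a configuration with as many joints as lines has size exponential in the dimension. In our setting the lines do not pass through a common point; they meet a common variety at different points. This also differs from joints of varieties~\cite{tyz}, where the varieties do share a point.

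Our subexponential construction uses the set systems of Nisan and Wigderson~\cite{nw}. Its use of intersection sizes modulo a prime is in the spirit of matching vector codes \cite{yekhanin,efremenko}.

\subsection{Our Results}
Table~\ref{table} summarizes our results for fixed $k$. Explicitly, a perfect bandwidth linebacking code satisfies the following.
\begin{itemize}
\item For any base code, $\log_2(nm)\geq m^{1/(k-1)}/10-2$ (Corollary~\ref{cor:lower}).
\item For a generalized Reed--Solomon base code, $\log_2(nm)\geq m/(10(k-1))-2$ (Corollary~\ref{cor:lower}).
\item If every parity node is repaired using all systematic nodes, $\log_2(nm)\geq\sqrt{m/50}-2$ (Theorem~\ref{thm:syst}).
\end{itemize}
These bounds are meant for large $t$; for small $t$ the bounds of~\cite{hw} are stronger.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Codes & Lower bound & Upper bound\\
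\hline
Linebacking, any base code & $2^{\Omega(t^{1/(k-1)})}$ (Cor.~\ref{cor:lower}) & $\exp(t^{O(\log\log k/\log k)})$ (Cor.~\ref{cor:subexp})\\
\hline
Linebacking, Reed--Solomon base code & $2^{\Omega(t)}$ (Cor.~\ref{cor:lower}) & $(k+1)2^{t-1}$ (Thm.~\ref{thm:cube})\\
\hline
Linebacking, all systematic nodes help & $2^{\Omega(\sqrt t)}$ (Thm.~\ref{thm:syst}) & \\
\hline
Piggybacking & & $2(k+t-1)$ (Lem.~\ref{lem:piggy})\\
\hline
\end{tabular}
\caption{Least length, over all finite fields, of a perfect bandwidth code, for fixed $k\geq3$ and $t\to\infty$. The first upper bound is for sufficiently large $k$.}\label{table}
\end{table}

\section{Characterization of Repair Schemes}\label{sec:char}
Repair schemes are described in~\cite{hw} through dual codewords, following~\cite{gw}. It is more convenient for us to work with the columns of the piggybacking matrices. The next lemma says that on a repair set, each piggyback is the sum of a base codeword, a term that the helper can cancel by itself, and a multiple of a lost symbol.

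\begin{lemma}\label{lem:structure}
Suppose that node $i$ of a linebacking code has a linear repair scheme of bandwidth $k+m$ with repair set $S$. Then there are matrices $\Phi^{(b)}\in\F_q^{k\times k}$, scalars $\lambda_{j,b}$, and vectors $\bm\mu_j=(\mu_{j,b})_{b<m}\in\F_q^m$ with $\bm\mu_i=0$, such that
\begin{equation}\label{eq:structure}
\bm p_j^{(b)}=\Phi^{(b)}\bm f_j+\lambda_{j,b}\bm f_j+\mu_{j,b}\bm f_i\qquad\text{for all }j\in S\cup\{i\},\ b<m.
\end{equation}
Moreover, the vectors $(\bm f_j,\bm\mu_j)$ for $j\in S$ form a basis of $\F_q^{k+m}$.
\end{lemma}
\begin{proof}
Identify the linear function $\sum_{b<m}\bm a_b\bm x_b+\bm a_m\bm x$ of the message with the tuple $((\bm x_b)_{b<m};\bm x)$, and let $\pi$ be the projection onto $\bm x$. Each of the $k+m$ helpers sends one function
\[ g_j=\bigl((\kappa_j\bm p_j^{(b)}-\lambda_{j,b}\bm f_j)_{b<m};\ \kappa_j\bm f_j\bigr). \]
The span $G$ of these functions contains everything stored at node $i$. In particular it contains the $m$-dimensional space $N=\{((\mu_b\bm f_i)_{b<m};0)\mid\bm\mu\in\F_q^m\}$ and the function $g_i=((\bm p_i^{(b)})_{b<m};\bm f_i)$.

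Since $g_i\in G$, the column $\bm f_i$ is in the span of the $\bm f_j$ with $\kappa_j\neq0$. By the MDS property there are at least $k$ such $j$, so $\pi(G)=\F_q^k$. As $N\subset\ker\pi$ and $\dim G\leq k+m$, the $g_j$ for $j\in S$ form a basis of $G$, and $G\cap\ker\pi=N$. If some $\kappa_j$ were zero, then $g_j$ would be a nonzero element of $N$, and $\bm f_j$ would be parallel to $\bm f_i$. So we may scale to make every $\kappa_j=1$.

Choose a linear right inverse $\bm x\mapsto((\Phi^{(b)}\bm x)_{b<m};\bm x)$ of $\pi|_G$. Each $g_j$ differs from the image of $\bm f_j$ by an element of $N$. This is~\eqref{eq:structure}, where for $j=i$ we record the multiple of $\bm f_i$ in $\lambda_{i,b}$. Finally, $(\bm f_j,\bm\mu_j)$ is the coordinate vector of $g_j$ under the resulting isomorphism $G\cong\F_q^k\oplus\F_q^m$.
\end{proof}

\section{Lower Bounds on the Length}\label{sec:lower}
The main result of this section bounds the length in terms of any variety that contains the columns of the base code.

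\begin{theorem}\label{thm:variety}
Consider a perfect bandwidth $(n,k)$ linebacking code with $k\geq3$ and $t=m+1$ substripes. Suppose that the columns of $F$ lie on an irreducible variety $X\subset\PP^{k-1}$ of dimension $e$ and degree $\delta$. Then
\[ \log_2(nm)\geq\frac15\left(\frac{m}{(e+1)\delta}\right)^{1/e}-2. \]
\end{theorem}

\begin{corollary}\label{cor:lower}
Every perfect bandwidth $(n,k)$ linebacking code with $k\geq3$ and $t=m+1$ substripes satisfies $\log_2(nm)\geq m^{1/(k-1)}/10-2$. If the base code is a generalized Reed--Solomon code, then $\log_2(nm)\geq m/(10(k-1))-2$.
\end{corollary}
\begin{proof}
For the first bound take $X=\PP^{k-1}$ and use $k^{1/(k-1)}\leq2$. For the second take the rational normal curve, which has degree $k-1$.
\end{proof}

To prove Theorem~\ref{thm:variety}, we attach a projective line to each node. Lemma~\ref{lem:structure} will show that the lines of the helpers of any one node meet a variety of low degree, and leave it in independent directions. We first prove that such a configuration must be large.

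\subsection{An Incidence Theorem}
\begin{theorem}\label{thm:incidence}
Let $V_1,\dots,V_N$ be $2$-dimensional subspaces of a finite-dimensional $\K$-vector space $Z$. For each $i\in[1,N]$ let $J_i\subset[1,N]$ have size $m$, and for each $j\in J_i$ let $z_{ij},u_{ij}\in V_j$ be nonzero. Suppose that:
\begin{enumerate}
\item for each $j$, the points $z_{ij}$, over all $i$ with $j\in J_i$, are distinct in $\PP(V_j)$;
\item for each $i$, the points $z_{ij}$ for $j\in J_i$ are distinct, and they lie on a variety in $\PP(Z)$ of pure dimension $e\geq1$ and degree at most $\delta$;
\item for each $i$, the vectors $u_{ij}$ for $j\in J_i$ are linearly independent.
\end{enumerate}
Then $\log_2(Nm)\geq\frac15(m/\delta)^{1/e}-2$.
\end{theorem}

The idea is to project $Z$ to a space of smaller dimension, and to find a form that vanishes to high order at the image of every $z_{ij}$. By condition~1, its multiplicity at a typical $z_{ij}$ barely exceeds its multiplicity along $V_j$. Conditions~2 and~3 force the excess to be larger than this.

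The points $z_{ij}$ may be in special position on their variety, so we begin by passing to a subvariety on which they are well spread. For an irreducible variety $Y$, let $\K[Y]_d$ be the space of forms of degree $d$ modulo those that vanish on $Y$. For $R\in\K[Y]_d$, let $\ord_zR$ be the largest multiplicity at $z$ of a form representing $R$, with $\ord_z0=\infty$. For each $c$, the elements with $\ord_zR\geq c$ form a linear subspace.

\begin{lemma}\label{lem:weights}
Let $z_1,\dots,z_m$ be distinct points on a variety of pure dimension $e$ and degree at most $\delta$. Let $s\geq1$ satisfy $m>\delta s^e$. Then there are an irreducible variety $Y$ and weights $0\leq\omega_j<1/s$ with sum $1$, such that $\omega_j=0$ unless $z_j\in Y$, and
\begin{equation}\label{eq:weights}
\sum_j\omega_j\ord_{z_j}R\leq d/s\qquad\text{for every $d$ and every nonzero }R\in\K[Y]_d.
\end{equation}
\end{lemma}
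\begin{proof}
For irreducible $Y$ put $W(Y)=\sum_j\mult_{z_j}Y$, and call $Y$ \emph{heavy} if $W(Y)>s^{\dim Y}\deg Y$. Since $m>\delta s^e$, some component of the given variety is heavy. No point is heavy, since the $z_j$ are distinct. Let $Y$ be a heavy variety of least dimension $e'\geq1$, and set $\omega_j=(\mult_{z_j}Y)/W(Y)$. Then $\omega_j\leq(\deg Y)/W(Y)<1/s$.

Inequality~\eqref{eq:weights} is trivial for $d=0$. For $d>0$ apply Fact~\ref{fact:bezout}, using at each $z_j$ a representative of $R$ of largest multiplicity. None of the components $C$ is heavy, so
\[ \sum_j\mult_{z_j}Y\cdot\ord_{z_j}R\leq\sum_Cn_CW(C)\leq s^{e'-1}\,d\deg Y\leq\frac ds\,W(Y).\qedhere \]
\end{proof}

The next lemma is the reason that independent directions matter.

\begin{lemma}\label{lem:generic}
Let $z_1,\dots,z_m\in Z$, $Y$ and $\omega_j$ be as in Lemma~\ref{lem:weights}, with $s=5M$ for a positive integer $M$. Fix a positive integer $D$. There is a nonempty Zariski open set $\Omega\subset(\K^M)^m$ such that the following holds for all $(w_1,\dots,w_m)\in\Omega$ and all $\nu,\ell_1,\dots,\ell_m\in[0,D]$.

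Let $g(z,y)$ be a nonzero form of degree $\nu$ in $y\in\K^M$, with coefficients in $\K[Y]_{D-\nu}$. If
\begin{equation}\label{eq:conditions}
\ord_{z_j}(\partial_y^\gamma g)(\cdot,w_j)\geq\ell_j-|\gamma|\qquad\text{for all $j$ and all }|\gamma|\leq\nu,
\end{equation}
then $\sum_j\omega_j\ell_j\leq(1-4/s)\nu+D/s$.
\end{lemma}
\begin{proof}
Fix $(\nu,\ell_1,\dots,\ell_m)$ that violates the conclusion. The conditions~\eqref{eq:conditions} form a homogeneous linear system in $g$, whose coefficients are polynomials in $w_1,\dots,w_m$. Having only the zero solution is an open condition, and there are finitely many tuples $(\nu,\ell_1,\dots,\ell_m)$. So it suffices to find one choice of the $w_j$ for which the system has only the zero solution.

Partition $[1,m]$ into $M$ classes, each of weight at least $4/s$. To do this, fill each of the first $M-1$ classes until its weight reaches $4/s$. Each then has weight less than $5/s=1/M$, so at least $1/M$ remains for the last class. Let $c(j)$ be the class of $j$, and let $w_j$ be the $c(j)$th standard basis vector.

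Suppose that $g=\sum_{|\alpha|=\nu}R_\alpha y^\alpha$ is a solution, and that $R_\alpha\neq0$ for some $\alpha$. Given $j$, obtain $\gamma$ from $\alpha$ by setting coordinate $c(j)$ to zero. Since $g$ is homogeneous in $y$, we have $(\partial_y^\gamma g)(\cdot,w_j)=R_\alpha$. Hence $\ord_{z_j}R_\alpha\geq\ell_j-\nu+\alpha_{c(j)}$. By~\eqref{eq:weights},
\[ \frac Ds\geq\sum_j\omega_j\bigl(\ell_j-\nu+\alpha_{c(j)}\bigr)\geq\sum_j\omega_j\ell_j-\nu+\frac{4\nu}s, \]
which contradicts the choice of $(\nu,\ell_1,\dots,\ell_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incidence}]
Let $M=\lceil\frac15(m/\delta)^{1/e}\rceil-1$ and $s=5M$, so that $m>\delta s^e$. It suffices to prove $Nm\geq2^{M-1}$. Suppose that this fails, so that in particular $M\geq2$. Then for a large enough integer $A$, and $D=2A$,
\begin{equation}\label{eq:count}
Nm\binom{A+M-2}{M-1}<\binom{D+M-1}{M-1},
\end{equation}
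because the ratio of the two binomial coefficients tends to $2^{M-1}$.

For each $i$, apply Lemmas~\ref{lem:weights} and~\ref{lem:generic} to the points $z_{ij}$, obtaining $Y_i$, weights $\omega_{ij}$ and an open set $\Omega_i$. By condition~3, the map $\pi\mapsto(\pi u_{ij})_{j\in J_i}$ from $\operatorname{Hom}(Z,\K^M)$ to $(\K^M)^m$ is surjective. The preimage of each $\Omega_i$ is therefore open and nonempty, and we fix a linear map $\pi$ that lies in all of these preimages.

For a form of degree $D$ on $\K^M$, having multiplicity at least $A$ at a given vector amounts to at most $\binom{A+M-2}{M-1}$ linear conditions. By~\eqref{eq:count} there is a nonzero form $Q$ of degree $D$ such that
\[ o_{ij}:=\mult_{\pi z_{ij}}Q\geq A\qquad\text{for all $i$ and all }j\in J_i. \]
Let $\ell_j$ be the least multiplicity of $Q$ at a vector of $\pi(V_j)$, so that $\ell_j\leq o_{ij}$. We bound the differences $o_{ij}-\ell_j$ in two ways.

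First fix $j$. For some $\gamma$ with $|\gamma|=\ell_j$, the restriction of $(\partial^\gamma Q)\circ\pi$ to $V_j$ is a nonzero binary form of degree at most $D$. It vanishes to order at least $o_{ij}-\ell_j$ at $z_{ij}$. By condition~1,
\begin{equation}\label{eq:line}
\sum_{i:\,j\in J_i}(o_{ij}-\ell_j)\leq D.
\end{equation}

Now fix $i$. Write $Q(\pi z+y)=\sum_{\nu=0}^Dg_\nu(z,y)$, where $g_\nu$ has degree $\nu$ in $y$ and degree $D-\nu$ in $z$. Take the least $\nu$ such that some coefficient of $g_\nu$, as a form in $y$, does not vanish on $Y_i$. Such a $\nu$ exists because $g_D=Q(y)$. By minimality, $o_{ij}\geq\nu$ whenever $z_{ij}\in Y_i$.

We claim that $g_\nu$ satisfies~\eqref{eq:conditions} with $w_j=\pi u_{ij}$. Indeed, $(\partial_y^\gamma g_\nu)(z,\pi u_{ij})$ is the coefficient of $\tau^{\nu-|\gamma|}$ in
\[ (\partial^\gamma Q)\bigl(\pi(z+\tau u_{ij})\bigr). \]
For every $\tau\in\K$ we have $z_{ij}+\tau u_{ij}\in V_j$, so this polynomial in $z$ has multiplicity at least $\ell_j-|\gamma|$ at $z_{ij}$. Since $\K$ is infinite, the same holds for the coefficient of each power of $\tau$. This proves the claim.

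Put $\bar o=\sum_j\omega_{ij}o_{ij}$, so that $\bar o\geq\nu$ and $\bar o\geq A$. Lemma~\ref{lem:generic} gives
\[ \sum_{j\in J_i}\omega_{ij}(o_{ij}-\ell_j)\geq\bar o-\Bigl(1-\frac4s\Bigr)\bar o-\frac Ds\geq\frac{4A-D}s=\frac Ds. \]
Every weight is strictly less than $1/s$, so $\sum_{j\in J_i}(o_{ij}-\ell_j)>D$. Summing over $i$ shows that the total of all the differences exceeds $ND$. Summing~\eqref{eq:line} over $j$ shows that it is at most $ND$, a contradiction.
\end{proof}

\subsection{General Base Codes}
\begin{proof}[Proof of Theorem~\ref{thm:variety}]
Since $k\geq3$, any three columns of $F$ are independent. So for a generic $3$-dimensional space $H\subset\K^k$ of row vectors, any three of the functionals $\bm a\mapsto\bm a\bm f_j$ are independent on $H$. Let $H_j=\{\bm a\in H\mid\bm a\bm f_j=0\}$ and $Z=(H\otimes\K^k)\oplus\K^m$. Define the injective linear map
\[ v_j:H_j\to Z,\qquad v_j(\bm a)=\bigl(\bm a\otimes\bm f_j,\ (\bm a\bm p_j^{(b)})_{b<m}\bigr), \]
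and let $V_j$ be its image. For $i\neq j$, let $\bm a_{ij}$ span $H_i\cap H_j$, and choose $\bm a'_{ij}\in H_j$ with $\bm a'_{ij}\bm f_i=1$. Set $z_{ij}=v_j(\bm a_{ij})$ and $u_{ij}=v_j(\bm a'_{ij})$. Any three of the $H_j$ intersect trivially, which gives condition~1 of Theorem~\ref{thm:incidence}.

Fix $i$ and apply Lemma~\ref{lem:structure}. The vectors $\bm\mu_j$ span $\K^m$, so we can choose a set $J_i$ of $m$ helpers for which they are independent. Let $\rho:Z\to\K^m$ be the linear map with
\[ \rho(\bm a\otimes\bm f,\ \bm w)=\bm w-(\bm a\Phi^{(b)}\bm f)_{b<m}. \]
By~\eqref{eq:structure}, $\rho(v_j(\bm a))=(\bm a\bm f_i)\bm\mu_j$ for $j\in J_i$ and $\bm a\in H_j$. In particular $\rho(u_{ij})=\bm\mu_j$, which gives condition~3.

We also have $z_{ij}\in\ker\rho$. Projection onto $H\otimes\K^k$ is an isomorphism on $\ker\rho$, and it sends $z_{ij}$ to $\bm a_{ij}\otimes\bm f_j$. These points are distinct for distinct $j$. They lie on the Segre image of $\PP(H_i)\times X$, which is irreducible of dimension $e+1$ and degree $(e+1)\delta$. They also lie on the hyperplane defined by $\bm a\otimes\bm f\mapsto\bm a\bm f$. This hyperplane does not contain the Segre image, because $X$ spans $\PP^{k-1}$. The intersection thus has pure dimension $e$ and degree at most $(e+1)\delta$, which gives condition~2. Now apply Theorem~\ref{thm:incidence} with $N=n$.
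\end{proof}

\subsection{Using All Systematic Nodes}
If the repair sets share $k$ nodes, then the variety can be taken to be a quadric surface, whatever the value of $k$.

\begin{theorem}\label{thm:syst}
Consider a perfect bandwidth $(n,k)$ linebacking code with $k\geq3$ and $t=m+1$ substripes. Suppose that some $k$ nodes belong to the repair set of each of the other $n-k$ nodes. Then $\log_2((n-k)m)\geq\sqrt{m/50}-2$.
\end{theorem}
\begin{proof}
Call the $k$ common nodes systematic and the others parity nodes. By changing the basis of $\F_q^k$ and adding a linear function of $\bm a_0,\dots,\bm a_{m-1}$ to $\bm a_m$, we may assume that the systematic columns of $F$ form the identity matrix and that those of each $P^{(b)}$ are zero. By the MDS property, parity columns of $F$ have no zero entries. Below, vectors are divided entrywise, and $\bm1$ is the all-ones column.

Apply Lemma~\ref{lem:structure} to a parity node $i$, and let $J_i$ be its set of $m$ parity helpers. Let $\bm h_b$ be the row vector of the $\mu_{c,b}$ over systematic $c$. Replace $\Phi^{(b)}$ by $\Phi^{(b)}+\bm f_i\bm h_b$, and $\mu_{j,b}$ by $\mu_{j,b}-\bm h_b\bm f_j$ for each helper $j$, and adjust $\lambda_{i,b}$ accordingly. This preserves both conclusions of the lemma, and it makes $\bm\mu_c=0$ for systematic $c$. It follows that the $\bm\mu_j$ for $j\in J_i$ are independent. Equation~\eqref{eq:structure} at the systematic nodes now says that each $\Phi^{(b)}$ is diagonal.

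For a parity node $j$, let $G_j$ be the $k\times m$ matrix with columns $\bm p_j^{(b)}/\bm f_j$. Dividing~\eqref{eq:structure} by $\bm f_j$ shows that
\begin{equation}\label{eq:torus}
\bm a(G_j-G_i)=\bigl(\bm a(\bm f_i/\bm f_j)\bigr)\bm\mu_j\qquad\text{whenever $j\in J_i$ and }\bm a\bm1=0.
\end{equation}
For distinct parity nodes $i,i',j$, the vectors $\bm1$, $\bm f_i/\bm f_j$ and $\bm f_{i'}/\bm f_j$ are independent. So on a generic $2$-dimensional subspace $H$ of $\{\bm a\in\K^k\mid\bm a\bm1=0\}$, and for each fixed $j$, the functionals $\bm a\mapsto\bm a(\bm f_i/\bm f_j)$ with $i\neq j$ are nonzero and pairwise non-proportional. Let $\bm a_{ij}\in H$ span the kernel of this functional, and let it take the value $1$ at $\bm a'_{ij}\in H$.

Put $v_j(\bm a)=(\bm a,\bm aG_j)\in H\oplus\K^m$, and choose distinct $\beta_j\in\K$. In $Z=(H\oplus\K^m)\otimes\K^2$, set
\[ V_j=v_j(H)\otimes(1,\beta_j),\qquad z_{ij}=v_j(\bm a_{ij})\otimes(1,\beta_j),\qquad u_{ij}=v_j(\bm a'_{ij})\otimes(1,\beta_j). \]
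Condition~1 of Theorem~\ref{thm:incidence} holds by the choice of $H$. By~\eqref{eq:torus}, $v_j(\bm a_{ij})=v_i(\bm a_{ij})$. So for fixed $i$ the $z_{ij}$ are distinct points on the quadric surface $\PP(v_i(H))\times\PP^1$, which is condition~2 with $e=\delta=2$. Again by~\eqref{eq:torus}, $v_j(\bm a'_{ij})\equiv(0,\bm\mu_j)$ modulo $v_i(H)$, which gives condition~3. Apply Theorem~\ref{thm:incidence} with $N=n-k$.
\end{proof}

\section{Achievability}\label{sec:upper}
\subsection{Reed--Solomon Base Codes}
We first show that perfect bandwidth linebacking codes exist for all $k$ and $t$. Together with Corollary~\ref{cor:lower}, this shows that for fixed $k$ the least length with a Reed--Solomon base code is $2^{\Theta(t)}$.

\begin{theorem}\label{thm:cube}
Let $n=(k+1)2^{t-1}$, and let $q\geq n$ be a power of $2$. There is an explicit perfect bandwidth $(n,k)$ linebacking code over $\F_q$ with $t$ substripes and a Reed--Solomon base code. Each helper sends its last symbol unchanged.
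\end{theorem}
\begin{proof}
Choose $u_0,\dots,u_{m-1}\in\F_q$ independent over $\F_2$, and choose $\beta_0,\dots,\beta_k$ in distinct cosets of their $\F_2$-span. The nodes are the $n$ elements
\[ \alpha=\beta_c+\sum_{b<m}x_b(\alpha)u_b,\qquad c\in[0,k],\quad x(\alpha)\in\F_2^m. \]
View the messages as polynomials $a_0,\dots,a_m$ of degree less than $k$. Node $\alpha$ stores $a_b(\alpha)$ for $b<m$, and its last symbol is
\[ a_m(\alpha)+\sum_{b<m}x_b(\alpha)\,a_b(\alpha+u_b). \]

To repair $\alpha$, let $g(X)=a_m(X)+\sum_{b<m}x_b(\alpha)a_b(X+u_b)$, which has degree less than $k$. Each of the $k$ other nodes $\alpha'$ with $x(\alpha')=x(\alpha)$ has last symbol $g(\alpha')$. These symbols determine $g$, and hence the lost last symbol $g(\alpha)$. For each $b<m$, the node $\alpha+u_b$ differs from $\alpha$ only in the bit $x_b$, so its last symbol is $g(\alpha+u_b)+a_b(\alpha)$. These $m$ symbols give the rest of the lost data.
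\end{proof}

\subsection{Subexponential Length for Large $k$}
One might expect the exponential bound for Reed--Solomon base codes to hold for every base code. It does not.

\begin{theorem}\label{thm:subexp}
Let $r\geq1$, let $p\geq2r+5$ be prime, and let $k\geq p^{2r}$ and $t\geq2$. Let $\Delta$ be the least power of $p$ with $\Delta^r\geq k+t$. Over some finite field of characteristic $p$, there is a perfect bandwidth $(n,k)$ linebacking code with $t$ substripes and
\[ n\leq\Delta^{r\Delta^2}. \]
Each helper sends its last symbol unchanged. In particular, $\log n=O(t^{2/r}\log t)$ for fixed $k$, $p$ and $r$.
\end{theorem}

The nodes will be the points of a vector space, and each node will be repaired along a line in one of a fixed family of directions. Each direction contributes one term to the piggybacks. On the repair lines in its own direction, this term is a lost symbol times a function that we may choose freely. On every line in any other direction of the family, it is a base codeword, and so it costs nothing.

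\paragraph{Nodes and directions.}
Let $E=\F_{\Delta^r}$ and $\K=\overline{\F}_p$. Let $I=\{*\}\cup(\F_\Delta^\times\times\F_\Delta)$, so that $|I|\leq\Delta^2$. The nodes are the points of $E^I$, so $n\leq\Delta^{r\Delta^2}$. Let $\cT$ be the family of sets
\[ \{*\}\cup\{(\alpha,g(\alpha))\mid\alpha\in\F_\Delta^\times\},\qquad g\in\F_\Delta[X],\quad\deg g\leq p-2. \]
Since $\Delta>p$, these sets are distinct, and $|\cT|=\Delta^{p-1}$. For distinct $T,T'\in\cT$,
\begin{equation}\label{eq:design}
|T|=\Delta\equiv0\pmod p,\qquad 1\leq|T\cap T'|\leq p-1.
\end{equation}
Let $\bm1_T\in\F_p^I$ be the indicator vector of $T$. A \emph{$T$-line} is a set $\{x+\sigma\bm1_T\mid\sigma\in E\}$, and we regard functions on it as functions of $\sigma$.

For each $T\in\cT$, choose $s_T,s'_T\in E$ independently and uniformly, and let
\[ B_T=\Bigl\{x\in E^I\ \Big|\ x_*=s_T,\ \sum_{u\in T}x_u=s'_T\Bigr\}. \]
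A given node lies in $B_T$ with probability $\Delta^{-2r}$. The expected number of nodes that lie in no $B_T$ is therefore at most
\[ \Delta^{r\Delta^2}\exp(-\Delta^{p-1-2r})\leq\exp(r\Delta^2\ln\Delta-\Delta^4)<1. \]
Fix a choice for which the sets $B_T$ cover $E^I$. A node in $B_T$ will be repaired along its $T$-line.

\paragraph{The base code.}
Write each $h\in[0,k-1]$ as $h=\sum_{v=1}^rh_vp^{2(v-1)}$, where $h_v\in[0,p^2-1]$ for $v<r$ and $h_r\geq0$. Let $D_v$ be the largest value taken by the digit $h_v$. Then $D_v=p^2-1$ for $v<r$, and $D_r\geq p^2-1$ because $k\geq p^{2r}$. Given $\F_p$-linear maps $y_1,\dots,y_r:E\to\K$ and scalars $\theta_{v,u}\in\K$, define
\[ Y_v(x)=\sum_{u\in I}\theta_{v,u}\,y_v(x_u),\qquad F_h(x)=\prod_{v=1}^rY_v(x)^{h_v}. \]
The functions $F_0,\dots,F_{k-1}$ on $E^I$ are the rows of $F$. On a line, we write $\tau_v=y_v(\sigma)$.

\begin{lemma}\label{lem:base}
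The $y_v$ and $\theta_{v,u}$ can be chosen so that:
\begin{enumerate}
\item $F$ generates an MDS code $\cC_0$;
\item the monomials $\prod_v\tau_v^{c_v}$ with $c\in[0,\Delta-1]^r$ span all functions $E\to\K$;
\item on every $T$-line with $T\in\cT$, any polynomial in $\tau_1,\dots,\tau_r$ of degree less than $D_v$ in each $\tau_v$ is the restriction of a codeword of $\cC_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Treat the $\theta_{v,u}$, and the values of the $y_v$ on an $\F_p$-basis of $E$, as parameters. We show that each property holds on a nonempty Zariski open set of parameters. These sets then have a common point.

Properties~1 and~2 say that certain determinants are nonzero, so one example of each suffices. For property~1, take $\theta_u\in\K$ linearly independent over $E$, and set $y_v(\sigma)=\sigma^{p^{2(v-1)}}$ and $\theta_{v,u}=\theta_u^{p^{2(v-1)}}$. Then $Y_1$ is injective and $F_h=Y_1^h$, so $\cC_0$ is a Reed--Solomon code. For property~2, take $y_v(\sigma)=\sigma^{\Delta^{v-1}}$. The monomials become $1,\sigma,\dots,\sigma^{|E|-1}$.

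For property~3, require $\sum_{u\in T}\theta_{v,u}\neq0$ for all $v$ and $T$. Then on each $T$-line, $\tau_v$ is an affine function of $Y_v$. A polynomial as in property~3 is thus a combination of monomials $\prod_vY_v^{h_v}$ with all $h_v<D_v$. Each of these is a row of $F$, since $\sum_vh_vp^{2(v-1)}<D_rp^{2(r-1)}\leq k-1$.
\end{proof}

\paragraph{The piggybacks.}
The next lemma supplies the term belonging to the direction $T$. The function $F_h$ may already use all of the degree that the base code allows. We make room for an extra factor by using the identity $\kappa^p=\kappa$ in $\F_p$ to lower its degree in the other directions.

\begin{lemma}\label{lem:words}
For each $T\in\cT$, $c\in[0,\Delta-1]^r$ and $h\in[0,k-1]$, there are functions $\chi_{T,c}$ and $W_{T,c,h}$ from $E^I$ to $\K$ with the following properties.
\begin{enumerate}
\item On the $T$-line through any $i\in B_T$, we have $W_{T,c,h}=F_h(i)\,\chi_{T,c}$. As $c$ varies, the $\chi_{T,c}$ span all functions on this line.
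\item On any $T'$-line with $T'\in\cT\setminus\{T\}$, the function $W_{T,c,h}$ is the restriction of a codeword of $\cC_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the $\Delta-1$ elements of $T\setminus\{*\}$ as $u_1,u_2,\dots$. For $v\in[1,r]$ and $u\in I$, define functions of $x\in E^I$ by
\begin{align*}
w_{v,u}&=y_v\bigl(x_u-\bm1_T(u)(x_*-s_T)\bigr), & L_v&=y_v\Bigl(\sum_{u'\in T}x_{u'}-s'_T\Bigr),\\
Y'_v&=\sum_{u\in I}\theta_{v,u}\,w_{v,u}, & Y''_v&=\sum_{u\in I}\theta_{v,u}^p\bigl(w_{v,u}^p-w_{v,u}L_v^{p-1}\bigr).
\end{align*}
Then set
\[ \chi_{T,c}=\prod_{v=1}^r\prod_{l=1}^{c_v}y_v(x_{u_l}),\qquad W_{T,c,h}=\chi_{T,c}\prod_{v=1}^r(Y'_v)^{h_v\bmod p}\,(Y''_v)^{\lfloor h_v/p\rfloor}. \]

First let $x=i+\sigma\bm1_T$ with $i\in B_T$. Then $x_*-s_T=\sigma$, so $w_{v,u}=y_v(i_u)$. By~\eqref{eq:design}, $L_v=y_v(|T|\sigma)=0$. Hence $Y'_v=Y_v(i)$ and $Y''_v=Y_v(i)^p$, which gives $W_{T,c,h}=F_h(i)\chi_{T,c}$. On this line, $\chi_{T,c}$ is a product over $v$ of monic polynomials of degree $c_v$ in $\tau_v$. These products have the same span as the monomials in part~2 of Lemma~\ref{lem:base}. This proves property~1.

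Now restrict to a $T'$-line with $T'\neq T$. Each $w_{v,u}$ is an affine function of $\tau_v$, with slope $\kappa=\bm1_{T'}(u)-\bm1_T(u)\in\F_p$. The function $L_v$ is affine in $\tau_v$ with slope $\kappa'=|T\cap T'|$, which is a nonzero element of $\F_p$ by~\eqref{eq:design}. So the coefficient of $\tau_v^p$ in $w_{v,u}^p-w_{v,u}L_v^{p-1}$ is $\kappa^p-\kappa(\kappa')^{p-1}=0$. Thus $Y''_v$ is a polynomial in $\tau_v$ of degree at most $p-1$, and $Y'_v$ is one of degree at most $1$.

At most $p-2$ of the $u_l$ lie in $T'$, so $\chi_{T,c}$ has degree at most $p-2$ in each $\tau_v$. The degree of $W_{T,c,h}$ in $\tau_v$ is therefore at most
\[ (p-2)+h_v-\lfloor h_v/p\rfloor\leq(p-2)+D_v-\lfloor D_v/p\rfloor\leq D_v-1. \]
Here we used that $a-\lfloor a/p\rfloor$ is nondecreasing in the integer $a$, and that $D_v\geq p^2-1$. Part~3 of Lemma~\ref{lem:base} now gives property~2.
\end{proof}

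\begin{proof}[Proof of Theorem~\ref{thm:subexp}]
For scalars $\eta_{b,c}\in\K$ to be chosen, let row $h$ of $P^{(b)}$ be
\[ \sum_{T\in\cT}\ \sum_{c\in[0,\Delta-1]^r}\eta_{b,c}\,W_{T,c,h}. \]
Fix a node $i$. Choose $T$ with $i\in B_T$, and let $U$ be the $T$-line through $i$. Since $|U|=\Delta^r\geq k+t$, we can choose $S\subset U\setminus\{i\}$ of size $k+m$. By Lemma~\ref{lem:words}, for every message there is a vector $\bm a'\in\K^k$ such that
\begin{equation}\label{eq:local}
c_{j,m}=\bm a'\bm f_j+\sum_{b<m}(\bm a_b\bm f_i)\,\mu_b(j)\quad\text{for all }j\in U,\qquad\text{where }\mu_b=\sum_c\eta_{b,c}\,\chi_{T,c}.
\end{equation}
The codeword $\bm a'F$ collects $\bm a_mF$ and the contributions of all $T'\neq T$.

The equations~\eqref{eq:local} for $j\in S$ form a square linear system in the $k+m$ unknowns $\bm a'$ and $\bm a_b\bm f_i$. Its determinant is a polynomial in the $\eta_{b,c}$. This polynomial is nonzero, because $F$ has rank $k$ on $S$, and by Lemma~\ref{lem:words} the $\mu_b$ can be made to be any $m$ functions on $U$. Choose the $\eta_{b,c}$ so that the determinants for all nodes $i$ are nonzero.

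The last symbols of the nodes in $S$ now determine $\bm a'$ and every $c_{i,b}=\bm a_b\bm f_i$ with $b<m$, linearly. Equation~\eqref{eq:local} at $j=i$ then gives $c_{i,m}$. The code and its repair schemes involve finitely many elements of $\K=\overline{\F}_p$, so they are defined over a finite field. The last claim of the theorem follows from $\Delta<p(k+t)^{1/r}$.
\end{proof}

\begin{corollary}\label{cor:subexp}
For each sufficiently large fixed $k$, and as $t\to\infty$, there are perfect bandwidth linebacking codes of length $\exp(t^{O(\log\log k/\log k)})$. For large $k$ and $t\leq k$, there are such codes of length $\exp((\log k)^{O(1)})$.
\end{corollary}
\begin{proof}
Take the largest $r$ with $(4r+10)^{2r}\leq k$, and a prime $p\in[2r+5,4r+10]$. Then $r=\Theta(\log k/\log\log k)$, which gives the first claim. By maximality, $k^{1/r}\leq(4r+14)^4$. So $\Delta=r^{O(1)}$ when $t\leq k$, which gives the second.
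\end{proof}

\begin{remark}
The columns of this base code lie on the closure of the image of a monomial map on $\K^r$. This is an irreducible variety of dimension $r$ whose degree does not depend on $t$. Hence the exponent $1/e$ in Theorem~\ref{thm:variety} cannot be raised above $2/e$ for any $e$.
\end{remark}

\subsection{Separations}
To compare linebacking with piggybacking, we only need one family of short piggybacking codes. The following adapts the idea of splitting the nodes into two halves, which is used for Reed--Solomon codes in \cite{gw,con}.

\begin{lemma}\label{lem:piggy}
If $q\geq n\geq2(k+t-1)$, then there is a perfect bandwidth $(n,k)$ piggybacking code over $\F_q$ with $t$ substripes.
\end{lemma}
\begin{proof}
Give the nodes distinct points $\alpha_j\in\F_q$ and labels $\nu_j\in\{0,1\}$, using each label at least $k+t-1$ times. Write the message as $a(X,Y)=\sum_{b<t}a_b(X)Y^b$ with $\deg a_b<k$. Node $j$ stores $a(\alpha_j+\nu_jY,Y)\bmod Y^t$. The coefficient of $Y^b$ is $a_b(\alpha_j)$ plus a linear function of $a_0,\dots,a_{b-1}$, so this is a piggybacking code.

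To repair node $i$, let $\nu=1-\nu_i$ and $\epsilon=\nu_i-\nu=\pm1$, and put $\tilde a(X,Y)=a(X+\nu Y,Y)\bmod Y^t$. The polynomial $g(Y)=\tilde a(\alpha_i+\epsilon Y,Y)$ has degree at most $k+t-2$, and node $i$ stores $g\bmod Y^t$. A node $j$ with label $\nu$ stores $\tilde a(\alpha_j,Y)$. Evaluating this at $Y=\epsilon(\alpha_j-\alpha_i)$ gives $g(\epsilon(\alpha_j-\alpha_i))$. Any $k+t-1$ of these values determine $g$.
\end{proof}

\begin{corollary}\label{cor:sep}
Fix $k$, and let $t$ be sufficiently large. In each of the following cases there is a length $n$ at which perfect bandwidth is achieved by a code of the first kind, but by no code of the second kind over any finite field.
\begin{enumerate}
\item For $k\geq3$: piggybacking codes, and linebacking codes.
\item For $k\geq11^6$: linebacking codes, and linebacking codes with a generalized Reed--Solomon base code.
\item For $k\geq17^{10}$: linebacking codes, and linebacking codes that use all surviving systematic nodes in every repair.
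\end{enumerate}
\end{corollary}
\begin{proof}
For part~1, compare Lemma~\ref{lem:piggy} with Corollary~\ref{cor:lower}. For part~2, Theorem~\ref{thm:subexp} with $(r,p)=(3,11)$ gives $\log n=O(t^{2/3}\log t)$, while Corollary~\ref{cor:lower} requires $\log n=\Omega(t)$. For part~3, taking $(r,p)=(5,17)$ gives $\log n=O(t^{2/5}\log t)$, while Theorem~\ref{thm:syst} requires $\log n=\Omega(\sqrt t)$.
\end{proof}

Part~1 proves the conjecture in \cite[Section~6.3]{hw} and answers the second open question of that paper. Part~3 answers its third question within the class of linebacking codes. We have not tried to optimize the thresholds on $k$.

\section{Conclusion}\label{sec:concl}
With linear repair and a scalar MDS base code of fixed dimension $k\geq3$, a perfect bandwidth linebacking code can have any number of substripes, but that number is at most polylogarithmic in its length. For Reed--Solomon base codes the right order is logarithmic. For large $k$, other base codes reach higher powers of the logarithm. Several questions remain.
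\begin{enumerate}
\item For fixed $k$, how does the logarithm of the least length grow with $t$? Our bounds place the exponent between $1/(k-1)$ and $O(\log\log k/\log k)$. For $k=3$ they leave the length between $2^{\Omega(\sqrt t)}$ and $2^{t+1}$.
\item Can Theorem~\ref{thm:subexp} be made explicit, over a field of size $O(n)$?
\item Does a superpolynomial bound like Theorem~\ref{thm:syst} hold for general piggybacking codes that use all systematic nodes?
\item Do the lower bounds extend to nonlinear piggybacks, or to base codes that are array codes?
\end{enumerate}

\end{document}
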